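\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dn}{\partial_{\mathbf{n}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Exit times from convex regions and elementary mixtures]
{Exit times of Brownian motion from convex regions and the limits of Kent's representation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
For every starting point, the exit time of Brownian motion from a ball in $\R^d$, $d\ge2$, is a convolution of elementary mixtures of exponential distributions. We prove that no other bounded convex region has this property if it is planar, of class $C^1$, strictly convex, or a polytope. The proof rests on a sharp lower bound, valid for all bounded convex regions, for the number of exponents in the series for the tail of the exit time. We also construct smooth, centrally symmetric convex regions, arbitrarily close to a ball, for which the exit time from the centre is not infinitely divisible and does not have log-concave tails.
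\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Brownian motion, exit times, mixtures of exponential distributions, infinite divisibility, log-concavity. \\
\textbf{MSC 2020 Classification:} 60J65, 60E07, 35P20.

\section{Introduction}

Let $X_t$, $t\ge0$, be a standard Brownian motion in $\R^d$, $d\ge2$, which starts from $x$ under $\P_x$. Let $D\subset\R^d$ be a bounded convex region (regions are open and non-empty). We study the law of
\[
\tau^D:=\inf\{t\ge0:X_t\notin D\}.
\]
Let $\lambda_1<\lambda_2<\ldots$ be those Dirichlet eigenvalues of $-\Delta$ in $D$ whose eigenspaces are not orthogonal to the constant function $1$, and let $\phi_n\neq0$ be the orthogonal projection of $1$ onto the eigenspace of $\lambda_n$. Then $\lambda_1$ is the principal eigenvalue, $\phi_1>0$, and
\begin{equation}\label{eq:tail}
\P_x(\tau^D>t)=\sum_{n\ge1}\phi_n(x)e^{-\lambda_nt/2},\qquad t>0 .
\end{equation}
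We call the numbers $\lambda_n$ the \emph{exponents} of $D$ and put $N(\lambda)=\#\{n:\lambda_n\le\lambda\}$.

If $D$ is the ball $B(0,c)$, then $\tau^D$ is a hitting time of the Bessel process with index $\nu=d/2-1$, and $\lambda_n=j_{\nu,n}^2/c^2$, where $j_{\nu,n}$ are the positive zeros of $J_\nu$. For $x=0$ the series \eqref{eq:tail} is then the formula of Ciesielski and Taylor \cite{CT62}. Kent \cite{Ken80} showed that hitting times of a large class of one-dimensional diffusions, Bessel processes included, are \emph{convolutions of elementary mixtures of exponential distributions}. This means that they have the law of
\begin{equation}\label{eq:Kent}
\sum_{n\ge1}a_n\kappa_n\theta_n ,
\end{equation}
where $a_n\ge0$, the variables $\kappa_n$ take values in $\{0,1\}$, the variables $\theta_n$ are standard exponential, and all are independent. The laws of such hitting times were characterised by Yamazato \cite{Yam90}, and their densities in the Bessel case were estimated by Serafin \cite{Ser17}.

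Bednorz and \L ochowski \cite{BL21} estimated the moments and right tails of sums \eqref{eq:Kent} with identically distributed $\kappa_n$, up to universal constants. This gave them dimension-free estimates for exit times from balls. They also noted that the tails are log-concave when the motion starts at the centre \cite[Remark 2.2]{BL21}. Other regions are treated in \cite[Subsection 3.4]{BL21} only by comparison with an inner and an outer ball. One may ask whether the structure used for balls is present in other convex regions, or at least in those close to a ball.

Let us say that $D$ has the \emph{Kent property} if for every $x\in D$ the law of $\tau^D$ under $\P_x$ is of the form \eqref{eq:Kent}. The numbers $a_n$ and $\P(\kappa_n=0)$ may depend on $n$ and $x$ in any way. Our main result, Theorem \ref{thm:rigid}, shows that \emph{a bounded convex region with the Kent property is a ball, provided that it is planar, or of class $C^1$, or strictly convex, and that it is never a polytope}. For each of the excluded regions the representation fails on a non-empty open set of starting points. Some singular bodies circumscribed about a ball in dimensions $d\ge3$ are left undecided, see Remark \ref{rem:open}.

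The proof plays two bounds against each other. Theorem \ref{thm:count} gives, for every bounded convex region with inradius $r$,
\begin{equation}\label{eq:introcount}
\liminf_{\lambda\to\infty}\frac{N(\lambda)}{\sqrt\lambda}\ge\frac r\pi ,
\end{equation}
with equality for balls. On the other hand, an argument with nodal domains shows that under the Kent property there is a starting point from which $\tau^D$ is a sum of independent exponential variables, one for \emph{each} exponent of $D$. This forces equality in \eqref{eq:introcount}.

For regions close to a ball we show that even weaker properties can fail, and that they can fail at the centre. Theorem \ref{thm:example} gives, for all $d\ge2$ and $\eta>0$, a smooth, strictly convex, centrally symmetric region with $B(0,1)\subset D\subset B(0,1+\eta)$ such that under $\P_0$ the variable $\tau^D$ is not infinitely divisible and $t\mapsto\P_0(\tau^D>t)$ is not log-concave. In contrast, $s\mapsto\P_0(\tau^D>e^s)$ is log-concave for every convex $D=-D$. This follows by scaling and discretisation of time from the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM04}; see \cite{FP26} for a recent use of that argument.

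The closest earlier work on \eqref{eq:introcount} known to us is that of Steinerberger and Venkatraman \cite{SV23}. They showed that a smooth region has, up to a logarithmic factor, at least as many eigenfunctions with non-zero mean as a ball. We follow their idea of bounding each mean from above and comparing with the behaviour of the heat flow near the boundary, but we need the exact constant and the case of equality. Well-known characterisations of balls which can be phrased through exit times are due to Serrin \cite{Ser71} and to Magnanini and Sakaguchi \cite{MS02}. They assume that some quantity is constant along a surface, whereas the Kent property does not compare different starting points. We are not aware of earlier results on the Kent property for regions without radial symmetry.

The paper is arranged as follows. Section \ref{sec:count} contains the lower bound \eqref{eq:introcount}. In Section \ref{sec:Kent} we express the Kent property through zeros of the moment generating function, find the special starting point and prove the main result. Section \ref{sec:example} contains the construction of regions close to a ball.

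\section{Estimates of the number of exponents}\label{sec:count}

We first collect standard facts about the moment generating function of $\tau^D$. Then we bound the weight of a single exponent from above and find the asymptotics of the total weight.

\subsection{The moment generating function and its normal derivative}

For $x\in\overline D$ and $\re z<\lambda_1$ let
\[
u(x,z)=\E_x\exp(z\tau^D/2).
\]
By \eqref{eq:tail},
\[
u(x,z)=1+\frac z2\int_0^2e^{zt/2}\,\P_x(\tau^D>t)\dd t+\sum_{n\ge1}\frac{ze^{z-\lambda_n}}{\lambda_n-z}\,\phi_n(x).
\]
Since $\sup|\phi_n|=O(\lambda_n^{d/4})$ and $N(\lambda)=O(\lambda^{d/2})$, this formula extends $z\mapsto u(\cdot,z)$ to a meromorphic function on $\CC$ with values in $C(\overline D)$. Its poles are the exponents. They are simple, with residues $-\lambda_n\phi_n$. Away from the poles,
\begin{equation}\label{eq:Helm}
\Delta u+zu=0\ \text{ in }D,\qquad u=1\ \text{ on }\partial D .
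\end{equation}
Let $\rho(x)=\dist(x,\partial D)$. The time $\tau^D$ does not exceed the hitting time of any supporting hyperplane $H$ of $D$. Hence, for $k>0$,
\begin{equation}\label{eq:half}
u(x,-k^2)\ge e^{-k\dist(x,H)},\qquad\text{and in particular}\qquad u(x,-k^2)\ge e^{-k\rho(x)} .
\end{equation}

Let $\sigma$ be the surface measure on $\partial D$. A boundary point is \emph{singular} if it lies on more than one supporting hyperplane. Almost every $y\in\partial D$ is non-singular, and we write $\nn(y)$ for the inner unit normal there. For a fixed point $o\in D$ we put
\[
h(y)=(o-y)\cdot\nn(y),\qquad S=\sigma(\partial D),\qquad I=\int_{\partial D}\frac{\dd\sigma}{h}.
\]
Thus $h(y)$ is the distance from $o$ to the tangent hyperplane at $y$, and $h\ge\rho(o)$. If $h=\rho(o)$ almost everywhere, we say that $D$ is \emph{circumscribed} about the ball $B(o,\rho(o))$.

In a bounded convex region the domain of the Dirichlet Laplacian is $H^2(D)\cap H^1_0(D)$, and the graph norm is equivalent to the $H^2$ norm \cite[Theorem 3.2.1.2]{Gri85}. For $v$ in this space the trace of $\nabla v$ equals $(\dn v)\nn$, and the map $v\mapsto\dn v\in L^2(\sigma)$ is bounded. As $\nabla v$ is absolutely continuous on almost every ray from $o$, for almost every $y$ we have
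\begin{equation}\label{eq:trace}
\dn v(y)=\lim\frac{v(x)}{(x-y)\cdot\nn(y)}\qquad\text{as $x\to y$ along the segment $[o,y]$.}
\end{equation}
The series $u-1=\sum_nz\phi_n/(\lambda_n-z)$ converges in the graph norm. So, with $b_n=\dn\phi_n$,
\begin{equation}\label{eq:flux}
\dn u(\cdot,z)=\sum_{n\ge1}\frac{z\,b_n}{\lambda_n-z}\qquad\text{in }L^2(\sigma).
\end{equation}

\subsection{Rellich's identity and a lower bound for $N(\lambda)$}

To the exponent $\lambda_n$ we attach the weight
\[
w_n=\lambda_n\int_D\phi_n\dd x=\lambda_n\int_D\phi_n^2\dd x>0 .
\]

\begin{lemma}\label{lem:Rellich}
For every $n$,
\[
\int_{\partial D}b_n\dd\sigma=w_n,\qquad\int_{\partial D}h\,b_n^2\dd\sigma=2w_n,\qquad w_n\le2I .
\]
\end{lemma}

\begin{proof}
The first equality is the divergence theorem for $\nabla\phi_n$. The second is Rellich's identity \cite{Rel40}. To check it, take $o=0$. The vector field $2(x\cdot\nabla\phi_n)\nabla\phi_n-(|\nabla\phi_n|^2-\lambda_n\phi_n^2)x$ belongs to $W^{1,1}(D)$, and its outer normal component is $hb_n^2$. Its divergence $(2-d)|\nabla\phi_n|^2+d\lambda_n\phi_n^2$ has integral $2w_n$. Finally, the Cauchy--Schwarz inequality gives $w_n^2\le2w_nI$.
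\end{proof}

\begin{lemma}\label{lem:sum}
For every $k>0$,
\[
kS-(d-1)I\le\sum_{n\ge1}\frac{k^2w_n}{\lambda_n+k^2}\le kS .
\]
\end{lemma}

\begin{proof}
Write $u=u(\cdot,-k^2)$. Since $u=\sum_n\lambda_n\phi_n/(\lambda_n+k^2)$ in $L^2(D)$, the sum in question equals
\[
k^2\int_Du\dd x=\int_{\partial D}\dn(1-u)\dd\sigma .
\]
By \eqref{eq:half} and \eqref{eq:trace}, $\dn(1-u)\le k$, which gives the upper bound. For the lower bound we use the coordinates $x=y+t(o-y)$, $y\in\partial D$, $0<t<1$. In these coordinates $\mathrm{d}x=(1-t)^{d-1}h(y)\dd t\dd\sigma(y)$, and $u(x)\ge e^{-kth(y)}$ by \eqref{eq:half}. As $(1-t)_+^{d-1}\ge1-(d-1)t$ for all $t\ge0$,
\[
k^2\int_Du\dd x\ge k^2\int_{\partial D}h\int_0^\infty\bigl(1-(d-1)t\bigr)e^{-kth}\dd t\dd\sigma=kS-(d-1)I. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:count}
Let $D\subset\R^d$ be a bounded convex region and $o\in D$. Then
\[
\liminf_{\lambda\to\infty}\frac{N(\lambda)}{\sqrt\lambda}\ge\frac{S}{\pi I}\ge\frac{\rho(o)}{\pi}.
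\]
Both inequalities are equalities for a ball with centre $o$. Conversely, if both are equalities, then $D$ is circumscribed about $B(o,\rho(o))$. If in addition $D$ is of class $C^1$ or strictly convex, then $D=B(o,\rho(o))$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sum}, $\sqrt s\sum_nw_n/(\lambda_n+s)\to S$ as $s\to\infty$. For non-negative weights this is equivalent, by the Tauberian theorem for Stieltjes transforms \cite[Theorem 1.7.4]{BGT87}, to
\[
\frac1{\sqrt\lambda}\sum_{\lambda_n\le\lambda}w_n\longrightarrow\frac{2S}{\pi}.
\]
By Lemma \ref{lem:Rellich} the last sum is at most $2I\,N(\lambda)$, and the first inequality follows. The second follows from $h\ge\rho(o)$, and it is an equality only if $h=\rho(o)$ almost everywhere. For a ball we use $j_{\nu,n}/n\to\pi$.

Suppose that $h=\rho(o)$ almost everywhere, and normalise so that $o=0$ and $\rho(o)=1$. If $D$ is of class $C^1$, then $h=1$ everywhere by continuity. Every supporting hyperplane is then at distance $1$ from the origin, so $D=B(0,1)$. Now let $D$ be strictly convex. For almost every $y$ the tangent hyperplane at $y$ contains the point $-\nn(y)\in\overline D$, so $y=-\nn(y)$. Hence $|y|=1$ on a dense subset of $\partial D$, and again $D=B(0,1)$.
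\end{proof}

Taking for $o$ the centre of a largest ball contained in $D$ we get \eqref{eq:introcount}.

\section{The law of $\tau^D$ and convolutions of elementary mixtures}\label{sec:Kent}

In this section we show that the Kent property leaves room for only as many exponents as a ball has. We fix an entire function $\Pi$ which is real on $\R$, satisfies $\Pi(0)=1$, and whose zeros are exactly the exponents, all simple. We put
\[
F(x,z)=\Pi(z)u(x,z).
\]
The function $F$ is continuous on $\overline D\times\CC$ and entire in $z$. It satisfies $\Delta F+zF=0$ in $D$, so it is real analytic in $x$. For no $z$ does $F(\cdot,z)$ vanish identically: if $z=\lambda_n$ it is a non-zero multiple of $\phi_n$, and otherwise its boundary value is $\Pi(z)\ne0$. Finally, $F(x,z)>0$ for real $z<\lambda_1$.

\subsection{Auxiliary lemmas}

The first lemma reduces the Kent property to the location of zeros.

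\begin{lemma}\label{lem:zeros}
The region $D$ has the Kent property if and only if for every $x\in D$ the function $u(x,\cdot)$ has no zeros in $\CC\setminus\R$. In this case $b_n\ge0$ almost everywhere for all $n$, and
\begin{equation}\label{eq:product}
u(x,z)=\prod_{n\ge1}\frac{1-z/\mu_n(x)}{1-z/\lambda_n},\qquad x\in D,\ z\le0 .
\end{equation}
Here $\mu_1(x)\le\mu_2(x)\le\ldots$ are the zeros of $F(x,\cdot)$, listed with multiplicities and followed by the value $+\infty$ if there are finitely many.
\end{lemma}

\begin{proof}
Suppose that $\tau^D$ has the law \eqref{eq:Kent} under $\P_x$, and let $\alpha_n=\P(\kappa_n=0)$. For $z<0$,
\[
u(x,2z)=\prod_{n\ge1}\frac{1-\alpha_na_nz}{1-a_nz}=\prod_{n\ge1}\Bigl(1+\frac{(1-\alpha_n)a_nz}{1-a_nz}\Bigr).
\]
We have $\sum_n(1-\alpha_n)a_n=\E_x\tau^D<\infty$. On compact subsets of $\CC\setminus[0,\infty)$ the numbers $|1-a_nz|$ are bounded away from zero, uniformly in $n$. So the product converges there to a holomorphic function without zeros, which must be $u(x,2z)$.

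Conversely, suppose that there are no non-real zeros. Then $u$ does not vanish on the contractible set $\overline D\times(\CC\setminus[\lambda_1,\infty))$. It has there a continuous logarithm $\ell$, which vanishes for $z=0$ and for $x\in\partial D$. Let $\im z>0$. By \eqref{eq:Helm}, $\Delta\ell+\nabla\ell\cdot\nabla\ell=-z$, so
\[
\Delta\im\ell+2\,\nabla\re\ell\cdot\nabla\im\ell=-\im z<0 .
\]
Thus $\im\ell(\cdot,z)$ has no minimum inside $D$, and therefore
\begin{equation}\label{eq:Pick}
\im\ell(x,z)\ge0\qquad\text{for }x\in\overline D,\ \im z>0 .
\end{equation}

Fix $x\in D$. As $u(x,\cdot)$ is meromorphic and real on $\R$, the function $\im\ell(x,\cdot)$ is bounded on bounded subsets of the upper half-plane. Away from zeros and poles its boundary value at $t\in\R$ is $\pi\xi(t)$, where
\[
\xi(t)=\#\{n:\lambda_n\le t\}-\#\{n:\mu_n(x)\le t\}.
\]
By \eqref{eq:Pick}, $\xi\ge0$. Hence $\mu_n(x)\ge\lambda_n$ for all $n$, and $\xi$ is the sum of the indicators of the intervals $[\lambda_n,\mu_n(x))$. The Nevanlinna representation of holomorphic functions with non-negative imaginary part gives, for some $\beta\ge0$ and all $z\le0$,
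\[
\ell(x,z)=\beta z+\int_{\lambda_1}^\infty\Bigl(\frac1{t-z}-\frac1t\Bigr)\xi(t)\dd t=\beta z+\sum_{n\ge1}\log\frac{1-z/\mu_n(x)}{1-z/\lambda_n}.
\]
Together with \eqref{eq:half} this yields $-k\rho(x)\le\ell(x,-k^2)\le-\beta k^2$ for all $k>0$, so $\beta=0$. We have proved \eqref{eq:product}, which is the representation \eqref{eq:Kent} with $a_n=2/\lambda_n$ and $\P(\kappa_n=0)=\lambda_n/\mu_n(x)$.

For fixed $z$ with $\im z>0$, the function $\ell(\cdot,z)$ is small near $\partial D$, so \eqref{eq:Pick} gives $\im u\ge0$ there. By \eqref{eq:trace}, $\im\dn u(\cdot,z)\ge0$. By \eqref{eq:flux}, $\varepsilon\im\dn u(\cdot,\lambda_n+i\varepsilon)\to\lambda_nb_n$ in $L^2(\sigma)$ as $\varepsilon\to0+$. Hence $b_n\ge0$.
\end{proof}

For the ball $B(0,c)$ we have $\mu_n(x)=j_{\nu,n}^2/|x|^2$, so all zeros escape to infinity at the centre. The next lemma is the key step: every region with the Kent property has such a point.

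\begin{lemma}\label{lem:centre}
If $D$ has the Kent property, then there is a point $o\in D$ such that
\[
u(o,z)=\prod_{n\ge1}\frac1{1-z/\lambda_n},\qquad z\le0 .
\]
\end{lemma}

\begin{proof}
Consider the first zero $\mu_1$ as a function from $\overline D$ to $[\lambda_1,+\infty]$. It is lower semicontinuous because $F$ is continuous. It is also upper semicontinuous. Indeed, if $\mu_1(x)<\infty$ and $x'$ is close to $x$, then by Hurwitz's theorem $F(x',\cdot)$ has a zero close to $\mu_1(x)$, and by Lemma \ref{lem:zeros} this zero is real. On $\partial D$ we have $\mu_1=\lambda_1$, while in $D$ we have $\mu_1>\lambda_1$ because $\phi_1>0$. So $\mu_1$ attains its maximum $\mu^*\in(\lambda_1,+\infty]$ at some $o\in D$. By \eqref{eq:product} it suffices to show that $\mu^*=+\infty$.

Suppose that $\mu^*<\infty$. For $\lambda_1<\lambda<\mu^*$ the set $\Omega_\lambda=\{\mu_1>\lambda\}$ is open and non-empty, and its closure lies in $D$. The function $F(\cdot,\lambda)$ is positive in $\Omega_\lambda$. It vanishes on $\partial\Omega_\lambda$, where $\mu_1=\lambda$. So it is a Dirichlet eigenfunction of $\Omega_\lambda$ with eigenvalue $\lambda$, and the Faber--Krahn inequality gives
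\[
|\Omega_\lambda|\ge c_d\lambda^{-d/2}\ge c_d(\mu^*)^{-d/2}
\]
with some $c_d>0$. As $\lambda$ increases to $\mu^*$, the sets $\Omega_\lambda$ decrease to $\{\mu_1=\mu^*\}$, which therefore has positive Lebesgue measure. The real analytic function $F(\cdot,\mu^*)$ vanishes on this set, so it vanishes identically. This is a contradiction.
\end{proof}

The last lemma is needed only for regions with singular points, and it does not use the Kent property. For $0<\gamma<\pi$ let $\Sigma_\gamma$ be the set of boundary points lying on two supporting hyperplanes whose inner normals form an angle of at least $\gamma$.

\begin{lemma}\label{lem:edge}
There is $\varepsilon=\varepsilon(d,\gamma)>0$ such that for every $k>0$ the function $v=1-u(\cdot,-k^2)$ satisfies $\dn v(y)\le k/8$ for almost every $y\in\partial D$ with $\dist(y,\Sigma_\gamma)<\varepsilon/k$.
\end{lemma}

\begin{proof}
By scaling we may take $k=1$. Then $0\le v\le1$, $-\Delta v\le1$, and $v=0$ on $\partial D$. Let $y_0\in\Sigma_\gamma$. The region $D$ lies in a wedge whose edge passes through $y_0$. In polar coordinates $(r,\vartheta)$ in the plane orthogonal to the edge, this wedge is $\{|\vartheta|<(\pi-\gamma)/2\}$. Choose $1<p<p'<\min\{2,\pi/(\pi-\gamma)\}$ and put $g=r^p\cos(p'\vartheta)$. The factor $\cos(p'\vartheta)$ is bounded away from zero in the wedge, and
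\[
-\Delta g=(p'^2-p^2)\,r^{p-2}\cos(p'\vartheta).
\]
The maximum principle in $D\cap\{r<1\}$ gives $v\le Cg$ there, with $C=C(\gamma)\ge1$. Hence $v(x)\le C|x-y_0|^p$ in all of $D$.

Let $y\in\partial D$ be non-singular with $|y-y_0|<\varepsilon$. In $D\cap B(y,\varepsilon)$ we have $v\le m:=C(2\varepsilon)^p$ and $0\le t\le\varepsilon$, where $t=(x-y)\cdot\nn(y)$. Put
\[
Q(x)=(1+m\varepsilon^{-2})\bigl(|x-y|^2+(d+1)(\varepsilon t-t^2)\bigr).
\]
Then $-\Delta Q\ge2$, and $Q\ge v$ on the boundary of $D\cap B(y,\varepsilon)$. So $v\le Q$ in this set, and by \eqref{eq:trace}, for almost every such $y$,
\[
\dn v(y)\le(d+1)(\varepsilon+m/\varepsilon).
\]
Since $p>1$, the right-hand side is at most $1/8$ for small $\varepsilon$.
\end{proof}

\subsection{Application to convex regions}

We can now prove the main result.

\begin{theorem}\label{thm:rigid}
Let $D\subset\R^d$, $d\ge2$, be a bounded convex region.
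\begin{itemize}
\item[(i)] If $D$ has the Kent property, then $D$ is circumscribed about a ball and its singular boundary points form a set of $(d-2)$-dimensional Hausdorff measure zero.
\item[(ii)] Suppose that $D$ is not a ball, and that $d=2$, or $D$ is of class $C^1$, or $D$ is strictly convex, or $D$ is a polytope. Then for all $x$ in a non-empty open subset of $D$ the function $u(x,\cdot)$ has a non-real zero, and the law of $\tau^D$ under $\P_x$ is not a convolution of elementary mixtures of exponential distributions.
\end{itemize}
\end{theorem}

\begin{proof}
Assume the Kent property. Take the point $o$ from Lemma \ref{lem:centre} and rescale $D$ so that $\rho(o)=1$. By \eqref{eq:half},
\begin{equation}\label{eq:L}
L(k):=\sum_{n\ge1}\log\Bigl(1+\frac{k^2}{\lambda_n}\Bigr)=-\log u(o,-k^2)\le k .
\end{equation}
We also have
\[
\frac{L(k)}k=\int_0^\infty\frac{N(k^2s)}{k\sqrt s}\,\frac{\dd s}{\sqrt s\,(1+s)},
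\]
so Fatou's lemma gives $\pi\liminf_{\lambda\to\infty}N(\lambda)/\sqrt\lambda\le1$. Thus both inequalities in Theorem \ref{thm:count} are equalities. Consequently $h=1$ almost everywhere, $I=S$, and $D$ is a ball if it is of class $C^1$ or strictly convex.

To control the singular points we look at the next term of the asymptotics. Since $h=1$, Lemma \ref{lem:Rellich} gives
\begin{equation}\label{eq:deficit}
\int_{\partial D}(2-b_n)^2\dd\sigma=4S-4w_n+2w_n=2(2S-w_n).
\end{equation}
Since $kL'(k)=\sum_n2k^2/(\lambda_n+k^2)$, Lemma \ref{lem:sum} gives
\begin{equation}\label{eq:deficitsum}
\sum_{n\ge1}(2S-w_n)\frac{k^2}{\lambda_n+k^2}\le S\bigl(k(L'(k)-1)+d-1\bigr).
\end{equation}
We have $\liminf_{k\to\infty}k(L'(k)-1)\le0$, for otherwise $L(k)-k$ would tend to infinity, contrary to \eqref{eq:L}. By monotone convergence, \eqref{eq:deficit} and \eqref{eq:deficitsum} show that
\begin{equation}\label{eq:Psi}
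\Psi:=\sum_{n\ge1}(2-b_n)^2\qquad\text{satisfies}\qquad\int_{\partial D}\Psi\dd\sigma\le2(d-1)S .
\end{equation}

Fix $\gamma$ and take $\varepsilon$ from Lemma \ref{lem:edge}. By Theorem \ref{thm:count}, $N:=N(k^2)\ge k/4$ for large $k$. All $b_n$ are non-negative by Lemma \ref{lem:zeros}. So, by \eqref{eq:flux} and Lemma \ref{lem:edge}, for almost every $y$ with $\dist(y,\Sigma_\gamma)<\varepsilon/k$,
\[
\sum_{n\le N}b_n(y)\le2\sum_{n\ge1}\frac{k^2b_n(y)}{\lambda_n+k^2}\le\frac k4\le N .
\]
Then $\sum_{n\le N}(2-b_n(y))\ge N$, and the Cauchy--Schwarz inequality gives $\Psi(y)\ge N\ge k/4$. By \eqref{eq:Psi}, $k\,\sigma\{\Psi\ge k/4\}\to0$ as $k\to\infty$. Therefore
\[
\sigma\{y\in\partial D:\dist(y,\Sigma_\gamma)<s\}=o(s)\qquad\text{as }s\to0+ .
\]
As $\partial D$ is Lipschitz, a small ball of radius $s$ centred on $\partial D$ has $\sigma$-measure at least $c_Ds^{d-1}$, with $c_D>0$. So a maximal $2s$-separated subset of $\Sigma_\gamma$ has $o(s^{2-d})$ points. The balls of radius $2s$ around these points cover $\Sigma_\gamma$, whose $(d-2)$-dimensional Hausdorff measure is therefore zero. Every singular point belongs to some $\Sigma_{1/j}$, $j=1,2,\ldots$, and (i) follows.

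For $d=2$ part (i) says that there are no singular points, so $D$ is of class $C^1$ and hence a disc. A polytope violates (i), because its $(d-2)$-dimensional faces consist of singular points. Thus no region listed in (ii) has the Kent property. By Lemma \ref{lem:zeros}, $u(x,\cdot)$ has a non-real zero for some $x\in D$. By Hurwitz's theorem the set of such $x$ is open. The first part of the proof of Lemma \ref{lem:zeros} excludes the representation \eqref{eq:Kent} at each of its points.
\end{proof}

\begin{remark}
At the starting points given by (ii), the law of $\tau^D$ is not even a weak limit of convolutions of arbitrary mixtures of exponential distributions. Such limits form the Bondesson class, and their Laplace transforms extend to holomorphic functions without zeros on $\CC\setminus(-\infty,0]$, see \cite[Chapters 6 and 9]{SSV12}.
\end{remark}

\begin{remark}\label{rem:open}
Boundedness is needed, since exit times from slabs and from round cylinders are Bessel hitting times. For $d\ge3$ there are regions other than balls which satisfy the conclusion of (i), for example $\{(x,y)\in\R^2\times\R^2:|x|+|y|<1\}$. We expect that none of them has the Kent property, but we have not proved this.
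\end{remark}

\section{Exit times from regions close to a ball}\label{sec:example}

Theorem \ref{thm:rigid} does not say at which starting points the representation fails. In this section the motion starts at the centre of symmetry. We perturb the unit ball twice, first to destroy log-concavity of the tails and then to destroy infinite divisibility.

Call a function \emph{invariant} if it is unchanged by orthogonal maps of the first $d-1$ coordinates and by the change of sign of the last one. Let $\mathcal V$ be the space of invariant $C^\infty$ functions on the unit sphere. For $V\in\mathcal V$ with small $C^2$ norm put
\[
D_V=\{r\omega:\ |\omega|=1,\ 0\le r<1+V(\omega)\}.
\]
This is a smooth, centrally symmetric, strictly convex region, with principal curvatures close to $1$.

\subsection{Perturbation of the second eigenfunction and the right tails}

On invariant functions in the unit ball, the Dirichlet Laplacian has one eigenfunction for each pair $(l,n)$, $l=0,2,4,\ldots$, $n\ge1$, with eigenvalue $j_{\nu+l,n}^2$. Since $j_{\nu+1,1}<j_{\nu,2}<j_{\nu+1,2}$, the recurrence $J_\nu(s)+J_{\nu+2}(s)=2(\nu+1)J_{\nu+1}(s)/s$ shows that $J_{\nu+2}(j_{\nu,2})<0$. Hence $j_{\nu+2,1}<j_{\nu,2}$. So the second invariant eigenvalue is $j_{\nu+2,1}^2$. It is simple, and its eigenfunction is
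\[
r^{-\nu}J_{\nu+2}(j_{\nu+2,1}r)\,Y(\omega),\qquad\text{where }Y(\omega)=d\,\omega_d^2-1 .
\]
By the min-max principle the second invariant eigenvalue $\lambda_V$ of $D_V$ stays simple for small $V$. Let $\psi_V$ be its eigenfunction, normalised in $L^2$, with sign chosen continuously. Put
\[
A(V)=\psi_V(0),\qquad M(V)=\int_{D_V}\psi_V\dd x .
\]
All the functions $\phi_n$ are invariant, so \eqref{eq:tail} gives, as $t\to\infty$,
\begin{equation}\label{eq:twoterms}
\P_0(\tau^{D_V}>t)=\phi_1(0)e^{-\lambda_1t/2}+\bigl(A(V)M(V)+o(1)\bigr)e^{-\lambda_Vt/2}.
\end{equation}
For the ball $A(0)=M(0)=0$. Our aim is to make the product $AM$ positive.

We use Hadamard's variational formula, see \cite[Chapter 3]{Hen05}. It applies within the invariant functions, because the regions $D_V$ are images of the ball under diffeomorphisms commuting with the symmetries. It states that the simple eigenvalue $\lambda_V$ and its eigenfunction depend smoothly on $V$ along finite-dimensional families. Moreover, their derivatives $\lambda'$ and $\psi'$ in a direction $W\in\mathcal V$ satisfy $\psi'\in C^\infty(\overline{D_V})$ and
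\[
(\Delta+\lambda_V)\psi'=-\lambda'\psi_V\ \text{ in }D_V,\qquad\psi'=-W\,\partial_r\psi_V\ \text{ on }\partial D_V .
\]
The derivatives of $A$ and $M$ are $A'_V(W)=\psi'(0)$ and $M'_V(W)=\int_{D_V}\psi'\dd x$.

Let $a,b\in\R$ satisfy $aA(V)+bM(V)=0$. By the Fredholm alternative there is a unique invariant integrable function $U$, smooth on $\overline{D_V}\setminus\{0\}$, such that
\begin{equation}\label{eq:U}
(\Delta+\lambda_V)U=a\delta_0+b\ \text{ in }D_V,\qquad U=0\ \text{ on }\partial D_V,\qquad\int_{D_V}U\psi_V\dd x=0 .
\end{equation}
Green's formula for $U$ and $\psi'$ gives
\begin{equation}\label{eq:Had}
aA'_V(W)+bM'_V(W)=\int_{\partial D_V}W\,\partial_r\psi_V\,\dn U\dd\sigma .
\end{equation}
As is usual in arguments of this kind \cite{Hen05}, we show that this functional is non-zero by unique continuation.

\begin{proposition}\label{prop:AM}
For every $m\ge2$ there is $V\in\mathcal V$ with arbitrarily small $C^m$ norm such that $V\ge0$, $V$ vanishes on a non-empty open set, and $A(V)M(V)>0$.
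\end{proposition}

\begin{proof}
Take first $V=0$ and $(a,b)=(1,0)$. The spherical average of $U$ also solves \eqref{eq:U}, so $U$ is radial. Its derivative at $r=1$ is non-zero, since otherwise the radial differential equation would give $U=0$. By \eqref{eq:Had}, $A_0'(W)$ is a non-zero constant multiple of $\int WY\dd\omega$.

Choose non-zero, non-negative $V_1,V_2\in\mathcal V$ with supports in $\{Y>0\}$ and $\{Y<0\}$ respectively, such that $V_1=1$ on a symmetric pair $\Gamma$ of open caps around the poles. The numbers $A'_0(V_1)$ and $A'_0(V_2)$ are non-zero and have opposite signs. By the implicit function theorem, for small $s>0$ there is $t>0$, $t=O(s)$, such that
\[
V_0=sV_1+tV_2\qquad\text{satisfies}\qquad A(V_0)=0 .
\]
The function $V_0$ equals $s$ on $\Gamma$ and vanishes near $\{Y=0\}$. Let $\mathcal V_\Gamma$ be the set of $W\in\mathcal V$ with support in $\Gamma$.

We claim that if $(a,b)\neq(0,0)$ and $bM(V_0)=0$, then $aA'_{V_0}+bM'_{V_0}$ does not vanish identically on $\mathcal V_\Gamma$. Suppose that it does. By \eqref{eq:Had}, the invariant function $\partial_r\psi_{V_0}\,\dn U$ vanishes on the spherical part $(1+s)\Gamma$ of the boundary. By Holmgren's uniqueness theorem, $\partial_r\psi_{V_0}$ does not vanish identically on any non-empty open subset of this part. Hence $U$ has zero Cauchy data on $(1+s)\Gamma$.

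Let $U_0(r)$, $r>0$, be the radial solution of $(\Delta+\lambda_{V_0})U_0=b$ with $U_0(1+s)=U_0'(1+s)=0$. By Holmgren's theorem and analyticity, $U=U_0$ in the connected set $D_{V_0}\setminus\{0\}$. As $U=0$ on the whole boundary, $U_0$ vanishes on the range of $1+V_0$, which contains $[1,1+s]$. So $U_0=0$ and $U=0$, which gives $a=b=0$. The claim is proved.

If $M(V_0)\ne0$, the claim with $(a,b)=(1,0)$ gives $W\in\mathcal V_\Gamma$ with $A'_{V_0}(W)M(V_0)>0$. If $M(V_0)=0$, the claim says that $A'_{V_0}$ and $M'_{V_0}$ are linearly independent on $\mathcal V_\Gamma$, so there is $W\in\mathcal V_\Gamma$ with $A'_{V_0}(W)=M'_{V_0}(W)=1$. In both cases $V=V_0+\varepsilon W$ has the required properties for small $\varepsilon>0$.
\end{proof}

\subsection{Zeros of the Laplace transform and infinite divisibility}

By the L\'evy--Khintchine formula, the Laplace transform of an infinitely divisible law on $[0,\infty)$ has no zeros in the open right half-plane. We produce such a zero by letting a small part of the boundary, nearest to the origin, compete with a much larger part which is slightly farther away.

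\begin{proposition}\label{prop:ID}
Let $V\in\mathcal V$ be non-negative, with small $C^2$ norm, and let $Z=\{V=0\}$ have positive measure. There is $W\in\mathcal V$, $0\le W\le1$, such that for all small $\varepsilon>0$ the exit time from $D_{V+\varepsilon W}$ is not infinitely divisible under $\P_0$.
\end{proposition}

\begin{proof}
Let $K$ be the closed disc $|\zeta-(2+i)\pi|\le1$. It lies in the sector $|\arg\zeta|<\pi/4$. Choose an invariant measurable set $E\subset Z$ with $|Z\setminus E|=e^{2\pi}|E|$, where $|\cdot|$ denotes the measure on the sphere. If $W$ is the indicator of the complement of $E$, then
\[
\Phi(\zeta):=\int_Ze^{-\zeta W(\omega)}\dd\omega
\]
equals $|E|(1+e^{2\pi-\zeta})$. This function vanishes at the centre of $K$ and nowhere on $\partial K$. We approximate the indicator in $L^1$ by some $W\in\mathcal V$ with $0\le W\le1$. By Rouch\'e's theorem we can do this so that $\Phi$ still has a zero inside $K$ and none on $\partial K$.

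Let $D=D_{V+\varepsilon W}$, let $k=\zeta/\varepsilon$ with $\zeta\in K$, and write $u=u(\cdot,-k^2)$. Put $q=\sqrt{\re k^2}$, so that $|k|/q$ is bounded. All constants below are uniform in $\zeta\in K$ and small $\varepsilon$.

We first find the normal derivative of $u$. On $\{\rho\le1/4\}$ the function $\rho$ is smooth and $\Delta\rho$ is bounded. Take a smooth function $\chi$ equal to $1$ near $0$ and to $0$ on $[1/4,\infty)$. The function $f=u-\chi(\rho)e^{-k\rho}$ vanishes on $\partial D$, and
\[
|(\Delta-k^2)f|=\bigl|e^{-k\rho}\bigl(\chi''-2k\chi'+(\chi'-k\chi)\Delta\rho\bigr)\bigr|\le C|k| .
\]
By It\^o's formula and \eqref{eq:half},
\[
|f(x)|\le\frac{C|k|}2\,\E_x\int_0^{\tau^D}e^{-q^2t/2}\dd t=\frac{C|k|}{q^2}\bigl(1-u(x,-q^2)\bigr)\le\frac{C|k|}{q}\rho(x).
\]
Hence $\dn u=-k+O(1)$ uniformly on $\partial D$.

Let $G(r)=(2\pi)^{-d/2}(k/r)^\nu K_\nu(kr)$ be the fundamental solution of $k^2-\Delta$, where $K_\nu$ is the modified Bessel function of the second kind. The asymptotics of $K_\nu$ at infinity give, for $1\le r\le2$,
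\[
G(r)=C_k\,r^{(1-d)/2}e^{-kr}(1+O(\varepsilon)),\qquad G'(r)=-kG(r)(1+O(\varepsilon)),
\]
with $C_k=\frac12(2\pi)^{(1-d)/2}k^{(d-3)/2}$. By Green's formula, $u(0)=\int_{\partial D}(\dn G-G\,\dn u)\dd\sigma$. At the boundary point $r\omega$ we have $k(r-1)=\zeta V(\omega)/\varepsilon+\zeta W(\omega)$, so
\[
\frac{e^k}{kC_k}\,u(0,-k^2)=\int_{\partial D}r^{(1-d)/2}\,e^{-\zeta V/\varepsilon-\zeta W}\bigl(1+|\omega\cdot\nn|+O(\varepsilon)\bigr)\dd\sigma .
\]
We write this as an integral over the unit sphere and let $\varepsilon\to0$. The integrand is bounded, and outside $Z$ it tends to zero. On $Z$ we have $\nabla V=0$, because $V\ge0$. So $r$, $|\omega\cdot\nn|$ and $\mathrm{d}\sigma/\mathrm{d}\omega$ all tend to $1$ there. The right-hand side therefore converges to $2\Phi(\zeta)$, uniformly on $K$.

The left-hand side is holomorphic in $\zeta$, so for small $\varepsilon$ it has a zero in $K$. Thus $\E_0\exp(-s\tau^D)=0$ for some $s=k^2/2$ with $\re s>0$.
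\end{proof}

The two constructions combine into the following result.

\begin{theorem}\label{thm:example}
Let $d\ge2$, $m\ge2$ and $\eta>0$. There is a non-negative $V\in\mathcal V$ with $\|V\|_{C^m}<\eta$ such that $D=D_V$ is smooth, strictly convex and centrally symmetric, $B(0,1)\subset D\subset B(0,1+\eta)$, and
\begin{itemize}
\item the function $t\mapsto\P_0(\tau^D>t)$ is not log-concave on any half-line $[T,\infty)$;
\item the law of $\tau^D$ under $\P_0$ is not infinitely divisible.
\end{itemize}
\end{theorem}

\begin{proof}
Take $V$ from Proposition \ref{prop:AM} and replace it by $V+\varepsilon W$, with $W$ from Proposition \ref{prop:ID}. For small $\varepsilon>0$ the exit time is not infinitely divisible, and by continuity we still have $A(V)M(V)>0$. By \eqref{eq:twoterms}, the function $e^{\lambda_1t/2}\P_0(\tau^D>t)$ tends to $\phi_1(0)>0$ and is strictly larger than this limit for large $t$. A concave function on a half-line with a finite limit at infinity is non-decreasing. So the logarithm of this function is not concave on any $[T,\infty)$, and neither is $\log\P_0(\tau^D>t)$.
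\end{proof}

\end{document}
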